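# Exact Step-Size Conditions for Hybrid Steepest Descent with a Nonexpansive and a Demicontractive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Yao, Liou and Wu combines a firmly nonexpansive resolvent, a descent step for a strongly monotone Lipschitz operator, and a Mann step for a demiclosed demicontractive mapping. We replace the resolvent by an arbitrary nonexpansive mapping and determine exactly which step sizes $\lambda_n$ give strong convergence for all data. We assume that a common fixed point exists and that the Mann parameters stay away from the ends of their usual range. In finite dimension at least two, one nonresonance condition must be added to $\lambda_n\to0$ and $\sum\lambda_n=\infty$. In infinite dimension exactly one more condition is needed, which forbids concentration of the steps on sparse sets of times. For steps $1/m$ placed at the times $\lfloor m^s\rfloor$, with $s>1$ not an integer, the algorithm always converges in finite dimension, but it always converges in infinite dimension if and only if $s<2$. We also characterize the admissible parameters of Halpern's iteration in Hilbert space.

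## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C.\tag{MEP}$$
Under suitable assumptions, its solution set $\Omega$ is the fixed point set of a resolvent $S_r$; see Ceng and Yao [2].

To find a point of $\Omega$ that is also fixed by a demicontractive mapping $T$, Yao, Liou and Wu [1] proposed
$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n.\tag{YLW}$$
This is a hybrid steepest descent method in the line of Yamada [3] and Maingé [4]. Their theorem requires of the step sizes only that

**(C1)** $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

It also carries the proviso that $S_r$ be *firmly* nonexpansive, whereas the resolvent lemma they quote asserts only nonexpansiveness.

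The distinction already matters for Halpern's iteration [5] with a nonexpansive mapping $S$,
$$x_{n+1}=\lambda_nu+(1-\lambda_n)Sx_n.\tag{H}$$
Condition (C1) is necessary, and it suffices when $S$ is averaged [8, 9]. For general $S$, Wittmann [6] added $\sum|\lambda_{n+1}-\lambda_n|<\infty$, and Xu [7] added instead $\lambda_{n+1}/\lambda_n\to1$. Suzuki [10], addressing a problem of Reich, narrowed the gap between the necessary and the sufficient conditions. We know of no published characterization.

For $\varphi=0$, S. Takahashi and W. Takahashi [11] studied
$$\begin{aligned}&\Theta(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-w_n\rangle\ge0,\qquad\forall y\in C,\\&w_{n+1}=\lambda_nf(w_n)+(1-\lambda_n)Su_n,\end{aligned}\tag{TT}$$
where $u_n\in C$ and $f$ is a contraction. They assumed (C1), $\liminf r_n>0$, and bounded variation of both $\{\lambda_n\}$ and $\{r_n\}$. In [1] the variation conditions are avoided by changing the algorithm. These results suggest the following.

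**Questions**

1. If the first mapping in (YLW) is known only to be nonexpansive, exactly which step sizes guarantee convergence?
2. Does the demicontractive step change the answer?
3. Can the variation condition on $\{r_n\}$ be removed from (TT) itself?

We answer all three. The demicontractive step costs nothing in finite dimension. In infinite dimension it forces a new condition, which is not needed when the nonexpansive mapping is affine.

The sufficiency proof combines Hilbert space averaging, as in nonlinear ergodic theory [13], with the spectral argument of Blum and Eisenberg [12]. The main counterexample borrows from Genel and Lindenstrauss [14] the use of Kirszbraun's theorem to realize a slow weakly null orbit; see also [15]. Our construction makes such orbits merge, so that the demicontractive step can reuse their norm.

## 2. Preliminaries

Let $T:H\to H$ and $0\le k<1$. We call $T$

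(i) *$k$-demicontractive* if $\|Tx-q\|^2\le\|x-q\|^2+k\|x-Tx\|^2$ for $x\in H$ and $q\in\operatorname{Fix}(T)$, and *quasi-nonexpansive* if this holds with $k=0$;

(ii) *$k$-strictly pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2$ for all $x,y$;

(iii) *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

In case (i), for $0<\alpha\le1-k$ and $q\in\operatorname{Fix}(T)$,
$$\|(1-\alpha)y+\alpha Ty-q\|^2\le\|y-q\|^2-\alpha(1-k-\alpha)\|y-Ty\|^2.\tag{2.1}$$
In particular, $\operatorname{Fix}(T)$ is closed and convex. In case (ii), the same computation shows that $(1-\alpha)I+\alpha T$ is nonexpansive.

We use three classical theorems.

- (Kirszbraun) A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.
- (Herglotz) A positive definite sequence on $\mathbb Z$ is the sequence of Fourier coefficients of a finite positive measure on the unit circle $\mathbb T$.
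- A nonexpansive surjection of a compact metric space onto itself is an isometry [16, Theorem 1.6.15].

Let $\lambda_n\ge0$. For a finite set of indices $E=\{n_1<\dots<n_m\}$, put
$$\lambda(E)=\sum_{n\in E}\lambda_n,\qquad g(E)=\sum_{i=1}^{m-1}\frac1{n_{i+1}-n_i}.$$
A *window sequence* is a sequence of finite integer intervals $I_\nu$ with $\min I_\nu\to\infty$ and $\sup_\nu\lambda(I_\nu)<\infty$. Our two additional conditions are as follows.

**(C2)** For every window sequence and every $\zeta\in\mathbb T\setminus\{1\}$, $\ \sum_{n\in I_\nu}\lambda_n\zeta^n\to0$.

**(C3)** For every window sequence and all $E_\nu\subset I_\nu$ with $\sup_\nu g(E_\nu)<\infty$, $\ \lambda(E_\nu)\to0$.

No uniformity in $\zeta$ is required in (C2).

**Lemma 2.1.** *Let $E=\{n_1<\dots<n_m\}$ and let $J$ be a positive integer.*

(i) *If $E'\subset E$, then $g(E')\le g(E)$.*

(ii) *Each class $E'=\{n_i:i\equiv r\pmod J\}$ satisfies $g(E')\le g(E)/J^2$.*

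(iii) *At most $Jg(E)$ elements of $E$ are followed by a gap smaller than $J$.*

*Proof.* Deleting a point removes a gap or merges two gaps, which gives (i). Part (ii) follows from $(\ell_1+\dots+\ell_J)^{-1}\le J^{-2}\sum\ell_i^{-1}$. Each gap counted in (iii) contributes more than $1/J$ to $g(E)$. ∎

**Lemma 2.2.** *Assume (C1) and $|\lambda_{n+1}-\lambda_n|\le\epsilon_n\lambda_n+\epsilon_n'$, where $\epsilon_n\to0$ and $\sum|\epsilon'_n|<\infty$. Then (C2) and (C3) hold.*

*Proof.* On any window sequence, $v_\nu:=\sum_{I_\nu}|\lambda_{n+1}-\lambda_n|\to0$. Summation by parts gives (C2).

For (C3), fix $J$. Delete from $E_\nu$ its last element and those followed by a gap smaller than $J$. By Lemma 2.1(iii), this removes mass $o(1)$. The intervals $[n,n+J)$ starting at the remaining points are disjoint and lie in $I_\nu$. Hence $\lambda(E_\nu)\le\lambda(I_\nu)/J+v_\nu+o(1)$, and $J$ is arbitrary. ∎

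**Lemma 2.3.** *Assume (C1). Let $s_n\ge0$ be bounded, let $\kappa>0$, and suppose that $s_{n+1}\le(1-\kappa\lambda_n)s_n+\lambda_nt_n$ for large $n$. If $\limsup_\nu\sum_{I_\nu}\lambda_nt_n\le0$ for every window sequence, then $s_n\to0$.*

*Proof.* For large $N$, choose $m=m(N)$ with $1\le\lambda([m,N))\le2$. Then $m\to\infty$ and
$$s_N\le e^{-\kappa}s_m+\sum_{n=m}^{N-1}\lambda_nt_n\prod_{n<i<N}(1-\kappa\lambda_i).$$
The products increase to $1$ with $n$. By Abel summation, the last sum is a convex combination of the sums $\sum_{n=i}^{N-1}\lambda_nt_n$ with $m\le i<N$. Thus $\limsup s_n\le e^{-\kappa}\limsup s_n$. ∎

For the next two lemmas, assume (C1). Let $S:H\to H$ be nonexpansive, let $D$ be closed and convex, and suppose that $0\in F:=\operatorname{Fix}(S)\cap D$. Let $\{x_n\}$ and $\{y_n\}$ be bounded, put $z_n=Sx_n$, and suppose that for some $M,c>0$:

**(P1)** $\|y_n-z_n\|\le M\lambda_n$;

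**(P2)** $\|x_{n+1}-q\|^2\le\|y_n-q\|^2-c\|x_{n+1}-y_n\|^2$ for all $q\in D$;

**(P3)** if $n_i\to\infty$, $x_{n_i+1}-y_{n_i}\to0$ and $y_{n_i}\rightharpoonup y$, then $y\in D$.

The letter $K$ denotes constants that may change from line to line. Put
$$e_n=x_{n+1}-Sx_n,\qquad d_n=\|x_n\|^2-\|Sx_n\|^2\ge0.$$
By (P1) and (P2),
$$d_n+c\|x_{n+1}-y_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2+K\lambda_n.$$
A fixed translate of a window sequence is again a window sequence, and $\max_{I_\nu}\lambda_n\to0$. Therefore, for each fixed $j\in\mathbb Z$,
$$\sum_{n\in I_\nu}\big(d_{n+j}+\|e_{n+j}\|^2\big)=O(1),\qquad\sum_{n\in I_\nu}\lambda_n\big(d_{n+j}+\|e_{n+j}\|\big)\to0.\tag{2.2}$$
Also, for a bounded real sequence $\{\rho_n\}$,
$$\sum_{I_\nu}(\rho_{n+1}-\rho_n)_+=O(1)\quad\Longrightarrow\quad\sum_{I_\nu}\lambda_n|\rho_{n+1}-\rho_n|\to0,\tag{2.3}$$
because the hypothesis bounds the total variation on $I_\nu$.

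**Lemma 2.4.** *Suppose that one of the following holds: (C3); $\dim H<\infty$; $S$ is affine; or $x_{n+1}=Ry_n$ for a fixed nonexpansive $R$. Then, for every window sequence and all $j,l\ge0$,*
$$\sum_{n\in I_\nu}\lambda_n\big(\langle x_{n+j+1},x_{n+l+1}\rangle-\langle x_{n+j},x_{n+l}\rangle\big)\to0.\tag{2.4}$$

*Proof.* For $j=l$ this follows from (2.2). By polarization, it suffices to prove that $\sum_{I_\nu}\lambda_n|\rho_{n+1}-\rho_n|\to0$ for $\rho_n=\|x_{n+j}-x_{n+l}\|^2$. We have
$$\big|\rho_{n+1}-\|Sx_{n+j}-Sx_{n+l}\|^2\big|\le\epsilon_n:=K(\|e_{n+j}\|+\|e_{n+l}\|),$$
so $\rho_{n+1}\le\rho_n+\epsilon_n$. For $\eta>0$, let
$$E_\nu=\{n\in I_\nu:\rho_{n+1}\le\rho_n-\eta\}.$$
Outside $E_\nu$ we have $|\rho_{n+1}-\rho_n|\le\eta+\epsilon_n$. In the first two cases it is therefore enough to show that $\lambda(E_\nu)\to0$ for every $\eta$.

*Case 1: (C3) holds.* Choose $J$ with $J\eta\ge1+\sup\rho_n$, and write $E_\nu=\{n_1<n_2<\cdots\}$. On $[n_i,n_{i+J})$ the sequence $\rho_n$ drops $J$ times by at least $\eta$, so the sum of the $\epsilon_n$ over this interval is at least $1$. By the Cauchy–Schwarz inequality,
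$$\frac1{n_{i+J}-n_i}\le\sum_{n_i\le n<n_{i+J}}\epsilon_n^2.$$
By (2.2), $g$ is bounded, uniformly in $\nu$, on each of the $J$ classes $\{n_i:i\equiv r\pmod J\}$. Now apply (C3).

*Case 2: $\dim H<\infty$.* Suppose that $\lambda(E_\nu)\not\to0$. By (2.2), for every $i$ there are arbitrarily large $\nu$ and $n\in E_\nu$ with $\|e_{n+t}\|\le1/i$ for $|t|\le i$. A diagonal argument gives a bounded sequence $(w_t)_{t\in\mathbb Z}$ with $Sw_t=w_{t+1}$ and
$$\|Sw_j-Sw_l\|^2\le\|w_j-w_l\|^2-\eta.$$
But $S$ maps the compact closure of $\{w_t\}$ onto itself, so it is an isometry there. This is a contradiction.

*Case 3: $S$ is affine.* Since $S0=0$, the function $\|x\|^2-\|Sx\|^2$ is a nonnegative quadratic form. Hence $|\rho_{n+1}-\rho_n|\le2d_{n+j}+2d_{n+l}+\epsilon_n$, and (2.2) applies.

*Case 4: $x_{n+1}=Ry_n$.* Here $\rho_{n+1}\le\rho_n+K(\lambda_{n+j}+\lambda_{n+l})$, and (2.3) applies. ∎

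The next lemma replaces the usual preliminary proof that $x_{n+1}-x_n\to0$.

**Lemma 2.5.** *Assume (C2) and (2.4). If $\langle v,p\rangle\le0$ for all $p\in F$, then every window sequence satisfies*
$$\limsup_\nu\sum_{n\in I_\nu}\lambda_n\langle v,z_n\rangle\le0.$$

*Proof.* Otherwise, pass to a subsequence on which these sums are bounded below by a positive number. Then $\inf\lambda(I_\nu)>0$. Write
$$\mathsf M_\nu[a_n]=\frac1{\lambda(I_\nu)}\sum_{n\in I_\nu}\lambda_na_n.$$
After a diagonal extraction, we have, for all $j,l\ge0$,
$$\mathsf M_\nu[x_{n+j}]\rightharpoonup q_j,\qquad\mathsf M_\nu[\langle x_{n+j},x_{n+l}\rangle]\to G(j,l).$$
The sequence $\{q_j\}$ is bounded, and $\mathsf M_\nu[z_{n+j}]\rightharpoonup q_{j+1}$ by (2.2). Thus $\langle v,q_1\rangle>0$. We obtain a contradiction by proving that $q_1\in F$.

*Step 1: each $q_j$ belongs to $D$.* Suppose that $\langle b,\cdot\rangle\le\beta$ on $D$, and let $\eta>0$. By (P1), (P3) and weak compactness, there is $\eta'>0$ such that $\langle b,x_n\rangle\le\beta+\eta$ whenever $n$ is large and $\|e_{n-1}\|<\eta'$. By (2.2), $\langle b,q_j\rangle\le\beta+\eta$. The separation theorem gives $q_j\in D$.

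*Step 2: a comparison inequality.* Put $V_j(x)=\|x\|^2-2\langle x,q_j\rangle$. Expand $\|Sx-Sx_{n+j}\|^2\le\|x-x_{n+j}\|^2$, apply $\mathsf M_\nu$, and use (2.2). This gives
$$V_{j+1}(Sx)\le V_j(x),\qquad\forall x\in H.\tag{2.5}$$
By Step 1 and (P2), $V_{j+1}(x_{n+1})\le V_{j+1}(y_n)$. Together with (P1), this yields
$$V_{j+1}(x_{n+1})\le V_j(x_n)+K\lambda_n,\tag{2.6}$$
with $K$ independent of $j$ and $n$.

*Step 3: averages of the $q_j$ converge strongly.* The kernel $G$ is positive semidefinite, and $G(j+1,l+1)=G(j,l)$ by (2.4). Herglotz's theorem gives $G(j,l)=\int_{\mathbb T}\zeta^{j-l}\,d\mu$. For every finitely supported real sequence $(\beta_j)$, weak lower semicontinuity and convexity of $\|\cdot\|^2$ give
$$\Big\|\sum_j\beta_jq_j\Big\|^2\le\int_{\mathbb T}\Big|\sum_j\beta_j\zeta^j\Big|^2d\mu.\tag{2.7}$$

Consider finitely supported probability vectors $\beta^\nu$ such that $\sum_j\beta^\nu_j\zeta^j\to0$ for every $\zeta\ne1$. By dominated convergence, these polynomials tend in $L^2(\mu)$ to the indicator of $\{1\}$. Applying (2.7) to differences, we find one point $p$, the same for all such sequences, with
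$$\sum_j\beta_j^\nu q_j\to p\quad\text{strongly}.\tag{2.8}$$
This applies to Cesàro means, so $p\in D$. Taking Cesàro means in (2.5) gives $\|Sx-p\|\le\|x-p\|$ for all $x$. Hence $Sp=p$, and $p\in F$.

*Step 4: $q_1=p$.* Put $W(x)=\|x\|^2-2\langle x,p\rangle$. Since $0,p\in F$, both $\|x_n\|^2$ and $W(x_n)$ increase by at most $K\lambda_n$ at step $n$. Applying (2.3) to their translates shows that $\langle p,q_j\rangle$ does not depend on $j$. By (2.8),
$$\langle p,q_1-p\rangle=0.\tag{2.9}$$

Fix $J$ and split $I_\nu$ into $J$ consecutive intervals, each of mass $\lambda(I_\nu)/J+o(1)$. Let $[m,N)$ be one of them, and let $n\in[m,N)$. Iterating (2.6) and the corresponding inequality for $W$, we get
$$V_{N-n}(x_N)\le V_1(x_{n+1})+K\lambda([m,N)),\qquad W(x_{n+1})\le W(x_m)+K\lambda([m,N)).$$
Since $V_j(x)=W(x)-2\langle x,q_j-p\rangle$, it follows that
$$2\langle x_{n+1},q_1-p\rangle\le2\langle x_N,q_{N-n}-p\rangle+W(x_m)-W(x_N)+K\lambda([m,N)).$$

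Apply $\mathsf M_\nu$ to this inequality. On each of the $J$ pieces, (C2) shows that (2.8) applies to the weights $\beta_j=\lambda_{N-j}/\lambda([m,N))$, $1\le j\le N-m$. So the first term on the right contributes $o(1)$. The terms in $W$ have weights $1/J+o(1)$ and telescope. Consequently,
$$2\langle q_1,q_1-p\rangle\le K/J,$$
with $K$ independent of $J$. Let $J\to\infty$ and use (2.9) to obtain $\|q_1-p\|^2\le0$. ∎

## 3. Main Results

By *admissible data* we mean:

- a nonexpansive mapping $S:H\to H$;
- a demiclosed $k$-demicontractive mapping $T:H\to H$ with $F:=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\ne\emptyset$;
- an $L$-Lipschitz, $\delta$-strongly monotone mapping $A:H\to H$;
- parameters $\alpha_n\in[\gamma,1-k-\gamma]$ for some $\gamma>0$, and a point $x_0\in H$.

There is then a unique $x^*\in F$ with $\langle Ax^*,p-x^*\rangle\ge0$ for all $p\in F$.

**Algorithm 3.1.** Given admissible data and $\lambda_n\ge0$, compute
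$$z_n=Sx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n.\tag{3.1}$$

**Theorem 3.2.** *Under (C1)–(C3), the sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $x^*$ for all admissible data. Condition (C3) can be omitted in each of the following cases:*

(a) *$\dim H<\infty$;*

(b) *$S$ is affine;*

(c) *$T$ is $k$-strictly pseudocontractive and $\{\alpha_n\}$ is constant.*

*Proof.* Translate so that $x^*=0$, and put $v=-A0$. Then $\langle v,p\rangle\le0$ on $F$.

If $\lambda_n\le\delta/L^2$, the mapping $I-\lambda_nA$ has Lipschitz constant at most $1-\delta\lambda_n/2$. Thus, for large $n$, (2.1) gives
$$\|x_{n+1}\|\le\|y_n\|\le(1-\delta\lambda_n/2)\|x_n\|+\lambda_n\|v\|.$$
All three sequences are therefore bounded, and (P1) holds. With $D=\operatorname{Fix}(T)$, inequality (2.1) gives (P2) with $c=\gamma$. Demiclosedness and $\alpha_n\ge\gamma$ give (P3). In every case of the theorem Lemma 2.4 applies, and hence so does Lemma 2.5.

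By strong monotonicity and $\|z_n\|\le\|x_n\|$, for large $n$,
$$\|x_{n+1}\|^2\le\|z_n-\lambda_nAz_n\|^2\le(1-2\delta\lambda_n)\|x_n\|^2+\lambda_n\big(2\langle v,z_n\rangle+K\lambda_n\big).$$
Lemmas 2.5 and 2.3 give $x_n\to0$. Then $z_n\to0$ and $y_n\to0$. ∎

We now show that the conditions are necessary, whatever Mann parameters are used.

**Theorem 3.3.** *Let $\dim H\ge2$, $\lambda_n\ge0$, and $\alpha_n\in[\gamma,1-\gamma]$ with $\gamma>0$. In each of the following cases there are admissible data, with these $\alpha_n$, for which $\{x_n\}$ does not converge strongly to $x^*$.*

(i) *(C1) or (C2) fails. One can take $S$ linear and $T=I$.*

(ii) *$\dim H=\infty$, (C1) holds and (C3) fails. One can take $A$ affine and $T$ continuous, demiclosed and quasi-nonexpansive.*

*Proof.* (i) Let $T=I$. In each example below, $x^*=0$.

For $S=0$ and $Ax=x-u$ with $u\neq0$, we have $x_{n+1}=\lambda_nu$. So $\lambda_n\to0$ is necessary. For $S=I$, $x_0\ne0$ and $A=\kappa I$, where $\kappa>0$ and all $\kappa\lambda_n<1$, convergence forces $\sum\lambda_n=\infty$.

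Next identify a plane in $H$ with $\mathbb C$. Let $S$ be multiplication by $\zeta\in\mathbb T\setminus\{1\}$ on this plane and zero on its orthogonal complement. Take $Ax=x-1$ and $x_0=0$. Then
$$\zeta^{-N}x_N-\zeta^{-m}x_m=\sum_{n=m}^{N-1}\lambda_n\zeta^{-n-1}-\sum_{n=m}^{N-1}\lambda_n\zeta^{-n}x_n.$$
Thus $x_n\to0$ implies (C2) at $\zeta^{-1}$.

(ii) We construct approximate trajectories of the algorithm without its descent step. They have constant norm, and they have a unit component along a fixed vector $u$ at all times in a prescribed set $E$. Their total error is essentially $O(g(E))$. Comparing them with the true trajectory will exclude convergence.

*Step 1: choice of times.* There are sets $E_\nu$, contained in a window sequence, with $\lambda(E_\nu)\ge c_0>0$ and $g(E_\nu)\le g_0$. Keep the heaviest of the $J$ classes in Lemma 2.1(ii). It has mass at least $c_0/J$ and satisfies $g\le g_0/J^2$. Next delete the points followed by a gap smaller than $\lfloor(\max_{I_\nu}\lambda_n)^{-1/2}\rfloor$. By Lemma 2.1(iii), this removes mass $o(1)$. With $J$ large and $c_1=c_0/(2J)$, we may thus assume that
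$$\lambda(E_\nu)\ge c_1,\qquad g(E_\nu)\le\gamma c_1/20,\tag{3.2}$$
and that the smallest gap of $E_\nu$ tends to infinity. Redefine $I_\nu=[\min E_\nu,\max E_\nu)$.

We select and relabel a subsequence inductively. Put $\sigma_0=1$. Given $\sigma_{\nu-1}$, let $k_\nu=\lceil\nu/\sigma_{\nu-1}\rceil$. Choose $E_\nu$ beyond the preceding sets, with all gaps at least $2k_\nu+2$. Then choose $0<\sigma_\nu\le\sigma_{\nu-1}$ with $|I_\nu|\sqrt{\sigma_\nu}\le1/\nu$. Define
$$h(a)=a+\max\{\sigma_\nu,\min\{\sigma_{\nu-1},\nu-a\}\},\qquad\nu-1\le a\le\nu,\quad\nu\ge1.$$
The function $h$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and $h(\nu)=\nu+\sigma_\nu$. For $a\le\nu$ we have $h(a)\ge\min\{a+\sigma_{\nu-1},\nu\}$. Hence its iterates satisfy $h^{k_\nu}(0)\ge\nu$.

*Step 2: the nonexpansive mapping.* Let
$$H_0=U\oplus\bigoplus_{\nu\ge1}W_\nu,\qquad U=L^2(0,\infty),\qquad W_\nu=L^2(0,\infty)\oplus\ell^2.$$
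Let $\iota_\nu$ identify $U$ with the first summand of $W_\nu$, and let $(b^\nu_j)_{j\ge1}$ be an orthonormal basis of the second. Write $\chi_a\in U$ for the indicator of $[a,a+1]$, and set
$$\begin{aligned}X_\nu(a,b)&=\max(\chi_a,\chi_b)+\iota_\nu\min(\chi_a,\chi_b),\\Y_\nu(b,\theta,j)&=\chi_b+\cos\theta\,\iota_\nu\chi_b+\sin\theta\,b^\nu_j.\end{aligned}$$
All these vectors have norm $\sqrt2$, and
$$\|X_\nu(a,b)-X_\nu(a',b')\|^2=\|\chi_a+\chi_b-\chi_{a'}-\chi_{b'}\|_{L^1}.\tag{3.3}$$
Put $Z_\nu=Y_\nu(\nu,\pi/2,1)$. Prescribe $S_00=0$ and
$$\begin{aligned}S_0X_\nu(a,\nu)&=X_\nu(h(a),h(\nu)),&&0\le a\le\nu,\\S_0Y_\nu(\nu,\theta,j)&=Y_\nu(h(\nu),\theta,j-1),&&0\le\theta\le\pi/2,\ j\ge2,\\S_0Z_\nu&=X_\nu(0,h(\nu)).\end{aligned}$$
These rules preserve norms. To prove that they are consistent and nonexpansive, it suffices to check that no inner product decreases.

First take two points with the same index $\nu$.

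- For two $X$-points, (3.3) gives the squared distance $2\min\{1,|a-a'|\}$, which does not increase.
- For two $Y$-points with $j,j'\ge2$, the inner product is unchanged.
- For an $X$-point and such a $Y$-point, it is $1+(1-|a-\nu|)_+\cos\theta$, which does not decrease.
- The inner product of $Z_\nu$ with any other of these points is $1$, and that of the images is at least $1$.

Now take indices $\nu<\nu'$. Only the $U$-components contribute. They are $\max(\chi_a,\chi_\nu)$ and $\max(\chi_{a'},\chi_{\nu'})$ for some $a\le\nu$ and $a'\le\nu'$. Since $\nu'\ge\nu+1$, their inner product is $\langle\max(\chi_a,\chi_\nu),\chi_{a'}\rangle$. For $a\le b$,
$$\langle\max(\chi_a,\chi_b),\chi_{a'}\rangle=\begin{cases}(1-(a-a'))_+,&a'\le a,\\\min\{1,(1-(a'-a))_++(1-(b-a'))_+\},&a\le a'\le b,\\(1-(a'-b))_+,&b\le a'.\end{cases}$$
This quantity does not decrease when $h$ is applied to $a,b,a'$. The $U$-components of the two images dominate $\max(\chi_{h(a)},\chi_{h(\nu)})$ and $\chi_{h(a')}$, respectively. This completes the check.

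Extend $S_0$ to $H_0$ by Kirszbraun's theorem, and put $u=\chi_0$. If $S_0p=p$, nonexpansiveness gives
$$\langle p,X_\nu(a,\nu)\rangle\le\langle p,X_\nu(h(a),h(\nu))\rangle.$$
Letting $\nu\to\infty$, we get $\langle p,\chi_a\rangle\le\langle p,\chi_{h(a)}\rangle$ for all $a\ge0$. Since $\chi_{h^i(0)}\rightharpoonup0$,
$$\langle u,p\rangle\le0,\qquad\forall p\in\operatorname{Fix}(S_0).\tag{3.4}$$

*Step 3: the approximate trajectories.* Put $\xi_n=Z_\nu$ for $n\in E_\nu$. Let $m$ and $m+\ell$ be consecutive elements of $E_\nu$, and let $r=\ell-1-k_\nu\ge\ell/2$. Define
$$\begin{aligned}\xi_{m+1+i}&=X_\nu(\min\{h^i(0),\nu\},\nu),&&0\le i\le k_\nu,\\\xi_{m+1+k_\nu+i}&=Y_\nu\big(\nu,\tfrac{i\pi}{2r},r+1-i\big),&&0\le i\le r.\end{aligned}$$
The definitions agree where they overlap. We have
$$\langle u,S_0\xi_n\rangle\ge0\quad(n\in I_\nu),\qquad\langle u,S_0\xi_n\rangle=1\quad(n\in E_\nu).\tag{3.5}$$

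We next choose orthogonal projections $P_n$ and put $Q_n=(1-\alpha_n)I+\alpha_nP_n$. Outside all the $I_\nu$, let $P_n=P_U$. Call the indices $m+1+k_\nu+i$ with $0\le i<r$ *turning steps*. At the other indices of $I_\nu$, let $P_n$ project onto $U\oplus W_\nu$. For these indices, (3.3) gives $\|\xi_{n+1}-Q_nS_0\xi_n\|\le2\sqrt{\sigma_\nu}$.

At a turning step, $S_0\xi_n$ is within $2\sqrt{\sigma_\nu}$ of $Y_\nu(\nu,\frac{i\pi}{2r},r-i)=\chi_\nu+w$, while $\xi_{n+1}=\chi_\nu+w+d$. Here $w$ and $w+d$ are unit vectors in $W_\nu$, and $\|d\|\le\pi/(2r)$. Put $\tilde w=w+d/\alpha_n$, and let $P_n$ project onto $U\oplus\mathbb R\tilde w$. Since $\langle w,d\rangle=-\|d\|^2/2$, we have $\|\tilde w\|\ge1$ and
$$\|Q_nw-(w+d)\|=\alpha_n\|P_n(w-\tilde w)\|=\frac{|\langle d,\tilde w\rangle|}{\|\tilde w\|}\le\frac{\|d\|^2}{\gamma}.$$
Over the $r$ turning steps of one gap, these last errors sum to at most $\pi^2/(4r\gamma)\le5/(\gamma\ell)$. Consequently,
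$$\sum_{n\in I_\nu}\|\xi_{n+1}-Q_nS_0\xi_n\|\le\frac2\nu+\frac5\gamma g(E_\nu).\tag{3.6}$$
Moreover, $P_n\to P_U$ strongly, because for $n\in I_\nu$ the range of $P_n$ lies between $U$ and $U\oplus W_\nu$.

*Step 4: a single mapping $T$.* We work in $H_0\oplus\mathbb R$ and use the last coordinate as a clock. This separable space embeds in $H$; on its orthogonal complement take $S=T=0$ and $A=I$.

Choose $\kappa>0$ with all $\kappa\lambda_n<1$, and put
$$t_0=1-\kappa\lambda_0,\qquad t_{n+1}=(1-\kappa\lambda_{n+1})(1-\alpha_n)t_n.$$
Then $t_n$ decreases strictly to $0$. Set $P(t_n)=P_n$ and interpolate affinely. Let $P(t)=P_0$ for $t\ge t_0$ and $P(t)=P_U$ for $t\le0$. Define
$$S(x,t)=(S_0x,t),\qquad T(x,t)=(P(t)x,0),\qquad A(x,t)=(x-u,\kappa t).$$

Each $P(t)$ is self-adjoint, has norm at most $1$ and fixes $U$ pointwise. The family $P(t)$ is strongly continuous. Thus $T$ is continuous and quasi-nonexpansive, with $\operatorname{Fix}(T)=U\times\{0\}$.

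To check demiclosedness, suppose that $(x_i,\tau_i)\rightharpoonup(x,\tau)$ and that the residuals tend to zero. Then $\tau_i\to0=\tau$, and for every $w\in H_0$,
$$0=\lim_i\langle x_i,w-P(\tau_i)w\rangle=\langle x,w-P_Uw\rangle.$$
So $x\in U$. The data are therefore admissible, and $x^*=0$ by (3.4).

Start (3.1) at $(0,1)$. The last coordinate of $y_n$ is then $t_n$. The $H_0$-components, still denoted by $x_n$ and $z_n$, satisfy
$$z_n=S_0x_n,\qquad x_{n+1}=Q_n\big(z_n+\lambda_n(u-z_n)\big).$$

*Step 5: nonconvergence.* Suppose that $x_n\to0$, so that $z_n\to0$. Since $Q_n$ and $S_0$ are nonexpansive, for $n\in I_\nu$ we have
$$\|x_{n+1}-Q_nS_0\xi_n\|^2\le\|x_n-\xi_n\|^2-2\lambda_n\langle u,S_0\xi_n\rangle+o(1)\lambda_n.$$
For large $n$, both $\xi_{n+1}$ and $Q_nS_0\xi_n$ are within distance $2$ of $x_{n+1}$. Hence
$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_{n+1}-Q_nS_0\xi_n\|^2+4\|\xi_{n+1}-Q_nS_0\xi_n\|.$$
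Sum over $I_\nu$. At both ends, $\|x_n-\xi_n\|^2\to2$. Using (3.5) and (3.6), we obtain
$$\lambda(E_\nu)\le\frac{10}\gamma g(E_\nu)+o(1),$$
which contradicts (3.2). ∎

**Remark 3.4.** Theorem 3.2 applies to any nonexpansive $S_r:H\to H$ with $\operatorname{Fix}(S_r)=\Omega$. When $S_r$ is firmly nonexpansive, it also applies to the reflected resolvent $2S_r-I$. Theorem 3.3 does not contradict [1], and we do not claim that a resolvent satisfying all the hypotheses there can fail to be firmly nonexpansive. Our theorems determine what follows from nonexpansiveness alone.

The two theorems together answer Questions 1 and 2.

**Corollary 3.5.** *If $2\le\dim H<\infty$, Algorithm 3.1 converges to $x^*$ for all admissible data if and only if (C1) and (C2) hold. If $\dim H=\infty$, it converges strongly to $x^*$ for all admissible data if and only if (C1), (C2) and (C3) hold.*

The next corollary shows that these two answers differ.

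**Corollary 3.6.** *Let $s>1$ be a noninteger. Put $\lambda_n=1/m$ if $n=\lfloor m^s\rfloor$ for some $m\ge1$, and $\lambda_n=0$ otherwise. Then Algorithm 3.1 converges strongly to $x^*$ in each of the cases (a)–(c) of Theorem 3.2. If $\dim H=\infty$, it does so for all admissible data if and only if $s<2$.*

*Proof.* Condition (C1) is clear. The integers $m$ with $\lfloor m^s\rfloor\in I_\nu$, if there are any, form an interval $[m_\nu,m'_\nu]$ with $m_\nu\to\infty$ and $m_\nu'=O(m_\nu)$.

For every real $c\ne0$, the sequence $(cm^s)$ is uniformly distributed modulo $1$ [18, Chapter 1, §3]. For $\zeta=e^{2\pi i\theta}$ with $0<\theta<1$, write $\zeta^{\lfloor t\rfloor}=e^{2\pi i\theta t}e^{-2\pi i\theta\{t\}}$. Approximating the last factor in the mean by trigonometric polynomials gives $\sum_{m\le N}\zeta^{\lfloor m^s\rfloor}=o(N)$. Summation by parts yields (C2).

Let $s<2$. In (C3) we may assume, by Lemma 2.1(i), that $E_\nu$ is nonempty and lies in the support of $\lambda$. The Cauchy–Schwarz inequality gives $(|E_\nu|-1)^2\le g(E_\nu)(m_\nu')^s$. Hence $\lambda(E_\nu)=O(m_\nu^{s/2-1})\to0$.

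Let $s>2$. The sets $E_\nu=\{\lfloor m^s\rfloor:\nu\le m\le2\nu\}$ satisfy $g(E_\nu)=O(\nu^{2-s})$ and $\lambda(E_\nu)\to\log2$. So (C3) fails. ∎

**Corollary 3.7.** *Let $\dim H\ge2$ and $\lambda_n\in[0,1)$. Iteration (H) converges strongly to $P_{\operatorname{Fix}(S)}u$ for every closed convex $C\subset H$, every nonexpansive $S:C\to C$ with a fixed point, and all $u,x_0\in C$, if and only if (C1) and (C2) hold.*

*Proof.* For sufficiency, apply Theorem 3.2(c) to $SP_C$, $T=I$ and $Ax=x-u$. For necessity, use the examples of Theorem 3.3(i) with $\kappa=1$. ∎

Finally, we answer Question 3. By Lemma 2.2, the next result covers the step sizes of [11].

**Corollary 3.8.** *Let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Let $\Gamma$ be the solution set of (MEP) with $\varphi=0$. Let $S:C\to H$ be nonexpansive with $F=\operatorname{Fix}(S)\cap\Gamma\ne\emptyset$, and let $f:H\to H$ be a contraction. If $\lambda_n\in[0,1]$ satisfies (C1)–(C3) and $\inf r_n>0$, then both sequences in (TT) converge strongly to the unique point $x^*=P_Ff(x^*)$.*

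*Proof.* Translate so that $x^*=0$, and let $\beta<1$ be the Lipschitz constant of $f$. The resolvents of $\Theta$ are firmly nonexpansive with fixed point set $\Gamma$ [17]. With $z_n=Su_n$, we get $\|z_n\|\le\|u_n\|\le\|w_n\|$ and
$$\|w_{n+1}\|\le(1-(1-\beta)\lambda_n)\|w_n\|+\lambda_n\|f(0)\|.$$
So the sequences are bounded.

We apply Lemmas 2.4 and 2.5 to $SP_C$, with $D=\Gamma$, $x_n=u_n$ and $y_n=w_{n+1}$. Property (P1) is clear, and (P2) holds with $c=1$. For (P3), monotonicity gives
$$\Theta(x,u_n)\le r_n^{-1}\langle x-u_n,u_n-w_n\rangle,\qquad\forall x\in C.$$
If $u_{n_i}-w_{n_i}\to0$ and $u_{n_i}\rightharpoonup y$, then $y\in C$ and $\Theta(x,y)\le0$ for all $x\in C$. Minty's argument gives $y\in\Gamma$.

For large $n$,
$$\|w_{n+1}\|^2\le(1-2(1-\beta)\lambda_n)\|w_n\|^2+\lambda_n\big(2\langle f(0),z_n\rangle+K\lambda_n\big).$$
Lemma 2.5 with $v=f(0)$ and Lemma 2.3 give $w_n\to0$, and hence $u_n\to0$. ∎
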